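# Certifying Bad Data with Little Good Data: An $n\log n$ Law for Optimal Denoising and Classification Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what $n$ clean samples can prove about the optimal denoiser and the optimal classifier at a given diffusion time. Ambient Diffusion Omni trains on corrupted data at noise levels where a classifier fails to tell them from clean data. Justifying this requires a lower bound on the loss of *every* classifier, just as calling a denoiser near-optimal requires a lower bound on the loss of every denoiser. We study such bounds for the squared loss with a bounded target. We require validity for all clean distributions and treat the corrupted distribution as known. For each fixed $\gamma\le1/4$ and large $n$, we construct a bound that reaches $1-\gamma$ times the expected optimal training loss on $c_\gamma n\log n$ samples. We then show, at every clean distribution, that no valid bound exceeds the expected optimal training loss on $1000\,n\log n/\gamma$ samples throughout a $\gamma$-contamination neighbourhood. Both statements hold up to an additive $n^{-1/2+\gamma}$, with constants independent of the dimension, the noise level and the distribution. Annotation can therefore save a logarithmic factor in clean data over learning the noisy distribution, and no more if it must tolerate contamination. The main idea is to continue the learning curve analytically to complex sample sizes.

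## 1 Introduction

Clean training data are scarce and degraded data are plentiful. Ambient Diffusion Omni (Ambient-o), due to Daras et al. [1], uses both. It adds Gaussian noise to degraded samples until a classifier cannot separate them from clean ones, and trains on them from that noise level upward. A second classifier, which acts on crops, admits out-of-distribution images at low noise, where a small receptive field is taken to suffice for optimal denoising.

Each of these decisions assumes that no predictor does much better than the one at hand. The analysis in [1] takes the classifier to be optimal. In practice it is learned from the scarce clean set. It may be confused because the distributions have merged, or because it has seen too few clean samples. We ask how far any method can go in ruling out the second explanation.

Let $B(p)$ be the optimal squared loss, for denoising or classification, when the clean distribution is $p$. We want a *certificate*: a lower confidence bound on $B(p)$ that is valid for every $p$. A simple one comes from the smallest training loss that an unrestricted predictor can reach. Write $B_N(p)$ for its expectation on $N$ clean samples. This learning curve increases with $N$ and stays below $B(p)$. When memorization is possible, it is far below.

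Our first result is a certificate that uses $n$ samples and reaches the learning curve at $N\asymp n\log n$, up to a factor arbitrarily close to one and a nearly parametric additive error (Theorem 4.1). It applies to any bounded target and any known channel with a density. It assumes nothing about $p$.

Our second result is a matching limit at every $p$, for certificates that must keep their power when a small fixed fraction of $p$ is changed (Theorem 4.2). We also show that the loss of a trained network gives no such logarithmic gain, whatever its architecture (Proposition 4.3).

For Ambient-o, these results bound how much the annotation step can be improved. A sound annotator can accept corrupted data at noise levels where the clean-only model has total variation error close to one. But wherever it accepts robustly, the clean-only model would have become accurate with $O(\log n)$ times more clean samples (Corollary 4.4).

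## 2 Background and Related Work

**Annotation in Ambient-o.** Let $p_0,q_0$ be the clean and corrupted distributions on $\mathbb R^d$, and let $p_\sigma,q_\sigma$ be their convolutions with $\mathcal N(0,\sigma^2I)$. The dataset-level rule of [1] accepts $\sigma$ when the classifier's mean output on corrupted data exceeds $1/2-\epsilon$. For the optimal balanced classifier, this mean is $\int p_\sigma q_\sigma/(p_\sigma+q_\sigma)$. Wei et al. [2] prove that the rule implies closeness when the classifier is well trained. Ambient Dataloops [3] refines a dataset that has already been annotated. Our question is how many clean samples the annotation itself needs.

**Plug-in bounds.** Levin and Nadler [4] bracket the optimal denoising loss using a very large empirical prior. Goldfeld et al. [5] give convergence rates for Gaussian-smoothed empirical measures. Closest to our setting, Hore and Barber [6] give distribution-free confidence bounds for total variation after smoothing. Their bounds plug in the empirical measures, which in our problem corresponds to $B_n(p)$. Kong and Valiant [7] show that in linear models the optimal loss can be estimated before a good predictor can be learned.

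**Data amplification.** A gain from $n$ to $n\log n$ is known for entropy, support size and $L_1$ distance on discrete alphabets [8, 9, 10], and for the entropy of smooth densities in fixed dimension [11]. Hao and Orlitsky [12] obtain it at every discrete distribution for properties that are sums over symbols, and show that it is optimal in the worst case. Our losses are not sums over symbols, since overlapping noise kernels couple the samples. Our results need no alphabet, partition or smoothness, and the lower bound also holds at every distribution.

**Techniques.** Extrapolation in the sample size comes from the unseen species problem [13]. Complex analysis is used for related discrete problems in [14, 15]. Our lower bound uses the Chebyshev moment matching of Wu and Yang [10], with atoms placed at random draws from $p$. The new ingredients are a dimension-free bound on the continued learning curve (Lemma A.1) and a stable unbiased estimate of it (Lemma A.2).

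## 3 Method

**Problem Setting.** A *task* on a standard Borel space $\mathcal Z$ has three known parts:

- a channel, given by a probability density $k(z,\cdot)$ with respect to a $\sigma$-finite measure $\mu$;
- a target $\phi:\mathcal Z\to\mathbb R^D$ whose range has diameter at most $1$;
- a reference measure $\eta$ on $\mathcal Z$ of mass at most $1$.

For a finite measure $\nu$ and a predictor $f$, set
$$\mathcal L_\nu(f)=\iint\|f(y)-\phi(z)\|^2k(z,y)\,d\mu(y)\,d\nu(z),\qquad \mathrm{Opt}(\nu)=\inf_f\mathcal L_\nu(f).$$
We observe $n$ independent samples from an unknown distribution $p$ on a set $\mathcal X\subseteq\mathcal Z$. With $\hat p_N$ the empirical measure of $\lfloor N\rfloor$ samples, define
$$B(p)=\mathrm{Opt}(p+\eta),\qquad B_N(p)=\mathbb E\,B(\hat p_N).$$
A **$\delta$-certificate** is a possibly randomized statistic $\underline B$ such that $\Pr[\underline B\le B(p)]\ge1-\delta$ for every $p$.

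**The denoising task.** Take $\mathcal Z=\mathcal X=[0,1]^d$, $\phi(x)=x/\sqrt d$, $\eta=0$ and the Gaussian channel. Then $B(p)$ is the optimal per-pixel diffusion loss at level $\sigma$. The loss of a given denoiser with outputs in the cube can be estimated to $O(n^{-1/2})$ on held-out clean data. Certifying its excess loss therefore amounts to certifying $B(p)$. This covers denoisers trained on corrupted data and denoisers with a small receptive field.

**The classification task.** Take $\mathcal Z=\mathbb R^d\times\{0,1\}$ and let $\phi$ be the label. Put $p=p_0$ on label $1$ and $\eta=q_0$ on label $0$. The channel adds Gaussian noise and hides the label. Then
$$B(p)=\int\frac{p_\sigma q_\sigma}{p_\sigma+q_\sigma}=\frac12-\frac14\int\frac{(p_\sigma-q_\sigma)^2}{p_\sigma+q_\sigma},$$
which is the annotation statistic of [1] for the optimal classifier. Cauchy–Schwarz and $|p_\sigma-q_\sigma|\le p_\sigma+q_\sigma$ give
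$$\mathrm d_{\rm TV}(p_\sigma,q_\sigma)^2\le1-2B(p)\le \mathrm d_{\rm TV}(p_\sigma,q_\sigma).\tag{3.1}$$
A channel that outputs a noisy random crop gives the corresponding task for crops.

### 3.1 Making the sample size complex

For complex measures $\alpha,\alpha'$, define the bilinear form
$$H(\alpha,\alpha')=\frac12\iint\|\phi(z)-\phi(z')\|^2\,d\alpha(z)\,d\alpha'(z'),\qquad H(\alpha)=H(\alpha,\alpha).$$
Its kernel lies in $[0,1/2]$ and vanishes on the diagonal. Write $k_y=k(\cdot,y)$ and $\nu(g)=\int g\,d\nu$. The optimal predictor is the posterior mean, so, with $0/0=0$,
$$\mathrm{Opt}(\nu)=\int\frac{H(k_y\nu)}{\nu(k_y)}\,d\mu(y)=\int\!\!\int_0^\infty e^{-t\nu(k_y)}H(k_y\nu)\,dt\,d\mu(y).\tag{3.2}$$

Let $m=n/2$. For $s>0$, draw $J\sim\mathrm{Poi}(m/s)$, samples $X_j\sim p$ and standard exponential weights $\xi_j$, all independently. Set
$$P_s=\frac sm\sum_{j\le J}\xi_j\delta_{X_j},\qquad G(s)=\mathbb E\,\mathrm{Opt}(P_s+\eta).$$
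Thus $G(s)$ is a version of the learning curve at sample size $m/s$. With exponential weights, $G$ extends to the half-plane $\operatorname{Re}s>0$ and grows at most linearly along vertical lines. We estimate it on the line $\operatorname{Re}s=2$ and use Cauchy's theorem to reach $s\asymp1/\log n$.

### 3.2 The certificate

**An unbiased estimate.** Draw $M\sim\mathrm{Poi}(m)$. If $M>n$, output $0$. Otherwise let $\Pi$ be the multiset of the first $M$ clean samples. For $\operatorname{Re}s=2$, define
$$W_s=e^{-tm\eta(k_y)}\prod_{x\in\Pi}\frac{1+(s-1)tk_y(x)}{1+stk_y(x)},$$
$$\alpha_s=mk_y\eta+\sum_{x\in\Pi}\frac{k_y(x)\,\delta_x}{(1+stk_y(x))(1+(s-1)tk_y(x))},$$
$$\widehat G(s)=\frac1m\int\!\!\int_0^\infty W_s\,H(\alpha_s)\,dt\,d\mu(y).\tag{3.3}$$

**Extrapolation.** Fix $\gamma\in(0,1/4]$ and put
$$R=\frac{256}\gamma,\qquad L=\frac{\gamma\log n}{16R},\qquad \Lambda(s)=\frac{3RL}{2\pi}\left(\frac{\sinh(R(Ls-1))}{R(Ls-1)}\right)^4.$$
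Our certificate is
$$\widehat B=\frac{T-\frac12n^{-1/2+\gamma}}{1+\gamma/4},\qquad T=\operatorname{Re}\int_{\mathbb R}\Lambda(2+i\theta)\,\widehat G(2+i\theta)\,d\theta.\tag{3.4}$$

**Finitely many corrupted samples.** If $q_0$ is available only through $n_2$ independent samples, use their empirical measure as $\eta$. By concavity, this does not increase the optimal loss in expectation. By McDiarmid's inequality, subtracting a further $\log n/\sqrt{n_2}$ preserves validity, with additional failure probability at most $e^{-2\log^2n}$.

## 4 Theory

Throughout, $\gamma\in(0,1/4]$, and $n_0(\gamma)$ depends on $\gamma$ alone. Proofs not given here are in the Appendix.

**Theorem 4.1 (Amplification).** *Let $n\ge n_0(\gamma)$ and $c_\gamma=2^{-14}\gamma^2/\log(8/\gamma)$. For every task and every $p$, with probability at least $1-n^{-2}$,*
$$(1-\gamma)\,B_{c_\gamma n\log n}(p)-n^{-1/2+\gamma}\ \le\ \widehat B\ \le\ B(p).$$

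A lower bound must involve a neighbourhood of $p$, because a method tailored to one distribution can test for exact equality much more cheaply [16]. We use the contamination neighbourhood
$$U_\gamma(p)=\{(1-\gamma)p+\gamma p'':\ p''\text{ a distribution on }\mathcal X\}.$$
Every $p'\in U_\gamma(p)$ satisfies $B(p')\ge(1-\gamma)B(p)$.

**Theorem 4.2 (No further amplification).** *Let $n\ge n_0(\gamma)$. For every task, every $p$ and every $\delta$-certificate $\underline B$, there is $p'\in U_\gamma(p)$ under which, with probability at least $1-\delta-\gamma$,*
$$\underline B\ \le\ B_{1000\,n\log n/\gamma}(p)+\frac{\log n}{\sqrt n}.$$

**Comparing the two bounds.** Consider the largest value that a $0.1$-certificate can reach with probability $1/2$ under every member of $U_\gamma(p)$. By the two theorems and Lemma A.4(e), it lies between
$$(1-4\gamma)B_{c_\gamma n\log n/2}(p)\qquad\text{and}\qquad B_{1000\,n\log n/\gamma}(p),$$
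up to an additive $n^{-1/2+\gamma}$. By Lemma A.4(d), both ends equal $B_{n\log n}(p)$ up to factors depending only on $\gamma$.

**Trained networks do not amplify.** Our certificate never produces a good predictor. The next result shows that none may be learnable.

**Proposition 4.3 (Trained predictors).** *Let $N\ge n$ be an integer, and let the clean distribution be the random measure $P=\hat p_N$. Every predictor $f$ computed from $n$ samples of $P$ satisfies*
$$\mathbb E\,\mathcal L_{P+\eta}(f)\ge(1-n/N)B(p),\qquad\text{whereas}\qquad\mathbb E\,B(P)=B_N(p).$$

*Proof.* Sample from $P$ by drawing indices. Condition on these indices, their atoms and the learner's randomness. At least $N-n$ atoms remain independent draws from $p$. The conditional expected loss is therefore at least $(1-n/N)\mathcal L_p(f)+\mathcal L_\eta(f)\ge(1-n/N)B(p)$. ∎

Already at $N=n/\gamma$, a trained network looks almost as confused on $P$ as the optimal one does on $p$, however small $B_N(p)$ is.

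**Annotation versus generation.** Consider the classification task, and write $B^\sigma$ for its optimal loss at level $\sigma$. This is nondecreasing in $\sigma$, and we set $B^\infty=1/2$. An *annotator* outputs a level $\hat\sigma\in(0,\infty]$ and *accepts* every $\sigma\ge\hat\sigma$. It is *$\epsilon$-sound* if, for every $p_0$, $B^{\hat\sigma}(p_0)\ge1/2-\epsilon$ with probability at least $0.9$.

The clean-only baseline of [1], their Algorithm 1, is the kernel density estimate. Its error on $N$ samples is
$$\mathcal E_\sigma(N)=\mathbb E\,\mathrm d_{\rm TV}\big(\hat p_N\circledast\mathcal N(0,\sigma^2I),\,p_\sigma\big).$$

**Corollary 4.4 (The cost of annotation).** *Let $\epsilon\in(0,1/4)$, let $q_0$ be known, and let $n$ be large in terms of $\epsilon$ and $\gamma$.*

*(a) For any grid of at most $n$ noise levels, there is an $\epsilon$-sound annotator that, with probability at least $1-1/n$, accepts every grid level satisfying*
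$$\mathrm d_{\rm TV}(p_\sigma,q_\sigma)+\mathcal E_\sigma(c_{\epsilon/2}\,n\log n)\le\epsilon.$$

*(b) If an $\epsilon$-sound annotator accepts $\sigma$ with probability at least $1/2$ under every member of $U_\gamma(p_0)$, then*
$$\mathcal E_\sigma(1000\,n\log n/\gamma)\le3\sqrt\epsilon.$$

*Proof.* (a) Compute $\widehat B$ with parameter $\epsilon/2$ at each grid level. Output the smallest level with $\widehat B\ge1/2-\epsilon$, or $\infty$ if there is none. Theorem 4.1 and a union bound give soundness. At a level satisfying the condition, (3.1) gives $B_N\ge1/2-\epsilon/2$ for $N=c_{\epsilon/2}n\log n$. Hence $\widehat B\ge1/2-3\epsilon/4-n^{-1/4}\ge1/2-\epsilon$.

(b) The statistic $(1/2-\epsilon)\mathbf 1\{\hat\sigma\le\sigma\}$ is a $0.1$-certificate for $B^\sigma$. Under the $p'$ of Theorem 4.2, the event in that theorem has probability above $1/2$, so it meets the acceptance event. With $N=1000\,n\log n/\gamma$, this gives
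$$B_N(p_0)\ge1/2-\epsilon-\log n/\sqrt n.\tag{4.1}$$
By (3.1), the kernel estimate on $N$ samples is within expected distance $(2\epsilon+2\log n/\sqrt n)^{1/2}$ of $q_\sigma$. By convexity, so is $p_\sigma$. The triangle inequality finishes the proof, since $2\sqrt2<3$. ∎

The accuracy in (b) has the same order as the bound $\sqrt{2\epsilon}$ that acceptance gives for the corrupted data through (3.1).

## 5 Examples

We locate the learning curve with the classical coding and soft-covering bounds (see [17]). Let $X\sim p$, let $Y$ be its noisy version, and let $\imath=\log\big(k(X,Y)/p(k_Y)\big)$.

**Lemma 5.1.** *For every integer $N\ge1$ and every $a>0$,*
$$\mathcal E_\sigma(N)\le\Pr[\imath>\log(a^2N)]+a/2,\qquad B_N(p)\le\Pr[\imath\le\log(N/a)]+a.$$
*The second bound holds for denoising, and for classification against any $q_0$.*

For Gaussian $p_0$ with covariance eigenvalues $\lambda_j$, the mean and variance of $\imath$ are
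$$I_\sigma=\frac12\sum_j\log\Big(1+\frac{\lambda_j}{\sigma^2}\Big),\qquad V_\sigma=\sum_j\frac{\lambda_j}{\lambda_j+\sigma^2}\le2I_\sigma.$$
The examples combine Lemma 5.1 with Chebyshev's inequality.

**Low intrinsic dimension.** Let $p_0$ be standard Gaussian on a subspace of fixed dimension $d_0$, and let $\sigma=(n\sqrt{\log n})^{-1/d_0}$. Then $I_\sigma=\log n+\frac12\log\log n+o(1)$ and $V_\sigma\le d_0$. Take any sequence of corrupted distributions with $\mathrm d_{\rm TV}(p_\sigma,q_\sigma)\to0$.

- The clean-only error $\mathcal E_\sigma(n)$ tends to $1$. This follows from (3.1) and Lemma 5.1 with $p_0$ as the reference.
- Proposition 4.3 with $N=\lceil n(\log n)^{1/4}\rceil$ gives a random clean distribution with expected optimal loss $o(1)$. On it, every trained classifier has expected loss at least $1/2-o(1)$.
- For every fixed $c>0$, $\mathcal E_\sigma(cn\log n)\to0$. Our sound annotator therefore accepts $\sigma$, when it is on the grid, with probability tending to $1$.

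> **Takeaway 1:** Bad data can be certified at noise levels where the clean-only model fails and a confused classifier proves nothing.

**Power-law spectra.** Let $p_0$ be any Gaussian, and fix $\epsilon<1/4$ and $\gamma$. For a suitable $C=C(\epsilon,\gamma)$ and large $n$, there are two regimes.

- If $I_\sigma\le\log n-C\sqrt{\log n}$, then $\mathcal E_\sigma(n)\le\epsilon$, so the clean data already suffice.
- If $I_\sigma\ge\log n+C\sqrt{\log n}$, then $B_{1000n\log n/\gamma}\le\epsilon$ and (4.1) fails. No sound annotator accepts throughout $U_\gamma(p_0)$, even when $q_0=p_0$.

The window between them surrounds $I_\sigma=\log n$, the memorization threshold studied in [18]. Now let $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and let $d\ge\log n$. An integral comparison gives $I_\sigma\le C_\alpha\sigma^{-2/\alpha}$, while $V_\sigma\ge\frac12\min(d,\lfloor\sigma^{-2/\alpha}\rfloor)$. Thus $V_\sigma\gtrsim\log n$ in the window. Since $dI_\sigma/d\log\sigma=-V_\sigma$, the window has width $O(1/\sqrt{\log n})$ in $\log\sigma$.

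> **Takeaway 2:** For power-law Gaussian data at fixed accuracy, bad data are both needed by the kernel estimate and robustly certifiable only in a vanishing window of noise levels.

**Locality.** Let $p$ be uniform on $\{0,1\}^d$ and let $\sigma=1$. The optimal denoiser acts on single pixels, and $B(p)$ is a positive constant. Here $\imath$ is a sum of $d$ i.i.d. terms with positive mean and finite variance, so $B_N(p)\to0$ whenever $\log N=o(d)$. By Theorem 4.2, subexponentially many samples cannot certify a constant lower bound on the optimal loss throughout $U_\gamma(p)$.

> **Takeaway 3:** A local denoiser can be exactly optimal while a robust, distribution-free proof of its near-optimality needs exponentially many clean samples.

## 6 Limitations and Future Work

Our lower bound concerns certificates that are valid for all distributions. Structural assumptions can make certification cheaper, and corrupted data can help without being certified. Our results therefore do not contradict the experiments of [1]. We treat dataset-level annotation and leave sample-dependent annotation open.

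The constants are not optimized, and $n_0(\gamma)$ is very large. The two theorems match in $n$ and $p$, but not in their dependence on $\gamma$. We make no claim about the cost of evaluating (3.4).

## 7 Conclusion

Without assumptions on the clean distribution, $n$ samples can robustly certify what memorizing about $n\log n$ samples would reveal. This holds for optimal denoising and classification losses, at every distribution and in every dimension. It also fixes the most that a sound and robust annotator can save over training on clean data alone: a logarithmic factor.

## Appendix A: Theoretical Results

We use the following standard identities [19, Chapters 3 and 4].

**Fact 1.** *Let $\Pi$ be a Poisson process with finite intensity $\nu$. For bounded complex $g$, $\mathbb E\prod_{x\in\Pi}(1+g(x))=e^{\nu(g)}$. For nonnegative or integrable $F$, the Mecke equation holds:*
$$\mathbb E\sum F(x_1,\dots,x_j;\Pi\setminus\{x_1,\dots,x_j\})=\int\mathbb E\,F(x_1,\dots,x_j;\Pi)\,d\nu^{\otimes j}.$$
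*The sum is over ordered tuples of distinct points of $\Pi$, counted with multiplicity.*

We discard the $\mu$-null set where $p(k_y)$ or $\eta(k_y)$ is infinite.

### A.1 Continuation of the learning curve

**Lemma A.1.** *For real $s>0$, $G(s)\le B(p)$. The function $G$ extends holomorphically to $\operatorname{Re}s>0$, and*
$$|G(s)|\le8\,\frac{|s|}{\operatorname{Re}s}\,G(1/L)\qquad\text{whenever }\operatorname{Re}s\ge\frac1{2L}.$$

*Proof.* **A formula for $G$.** Define
$$\psi_s(t)=m\,p\Big(\frac{tk_y}{1+stk_y}\Big)+tm\,\eta(k_y),\qquad\bar\alpha_s(t)=\frac{mk_y}{(1+stk_y)^2}\,p+mk_y\eta.$$
Apply (3.2) to $mP_s+m\eta$ and expand $H$. Terms that pair an atom with itself vanish. Fact 1, together with $\mathbb Ee^{-z\xi}=(1+z)^{-1}$ and $\mathbb E[\xi e^{-z\xi}]=(1+z)^{-2}$, gives
$$G(s)=\frac1m\int\!\!\int_0^\infty e^{-\psi_s(t)}H(\bar\alpha_s(t))\,dt\,d\mu(y)\tag{A.1}$$
for $s>0$. We take (A.1) as the definition for complex $s$.

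**Monotonicity on the real axis.** The resampling $p\mapsto P_s$ makes sense for any finite measure $\nu$: place atoms of mass $s\xi_j/m$ at the points of a Poisson process with intensity $m\nu/s$. Its mean is $\nu$. For $g\ge0$,
$$\mathbb E\,e^{-mP_s(g)}=\exp\Big(-m\,p\Big(\frac g{1+sg}\Big)\Big).$$
The maps $g\mapsto g/(1+sg)$ form a semigroup, that of Feller's branching diffusion. Hence resampling $P_s$ with parameter $s'$ produces the law of $P_{s+s'}$. Since $\mathrm{Opt}$ is an infimum of linear functionals, $G(s+s')\le G(s)\le B(p)$.

**Scaling.** For $r>0$ and $\kappa\ge1$, we have $\psi_r(\kappa t)/\kappa=\psi_{\kappa r}(t)$ and $\bar\alpha_r(\kappa t)=\bar\alpha_{\kappa r}(t)$. A change of variables gives
$$\frac1m\int\!\!\int_0^\infty e^{-\psi_r(t)/\kappa}H(\bar\alpha_r(t))\,dt\,d\mu(y)=\kappa\,G(\kappa r).\tag{A.2}$$
In particular, $G(r)\le2G(2r)$.

**Complex $s$.** Put $r=|s|$ and $\kappa=r/\operatorname{Re}s$. For $z\ge0$,
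$$|1+sz|^2\ge\frac{(1+rz)^2}2,\qquad\operatorname{Re}\frac z{1+sz}=\frac{z(1+z\operatorname{Re}s)}{|1+sz|^2}\ge\frac1\kappa\cdot\frac z{1+rz}.\tag{A.3}$$
So $|\bar\alpha_s|\le2\bar\alpha_r$ and $\operatorname{Re}\psi_s\ge\psi_r/\kappa$. The kernel of $H$ is nonnegative. By (A.2), taking absolute values inside (A.1) therefore gives at most $4\kappa G(\kappa r)$.

This bound is locally bounded in $s$, so Fubini's and Morera's theorems show that $G$ is holomorphic. If $\operatorname{Re}s\ge1/(2L)$, then $G(\kappa r)\le G(1/(2L))\le2G(1/L)$. ∎

### A.2 Analysis of the certificate

For the analysis, extend the clean sample to an infinite sequence, so that $\Pi$ is a Poisson process with intensity $mp$. We account for the event $M>n$ in the proof of Theorem 4.1.

**Lemma A.2.** *Let $\operatorname{Re}s=2$. Then $\mathbb E\widehat G(s)=G(s)$ and $|\widehat G(s)|\le8|s|(1+M/m)$. Adding one point to $\Pi$ changes $\widehat G(s)$ by at most $10|s|^2/m$.*

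*Proof.* Put $r=|s|\ge2$. For fixed $y$, define
$$\chi(t)=\sum_{x\in\Pi}\frac{tk_y(x)}{1+rtk_y(x)}+tm\,\eta(k_y).$$
This function is concave, nondecreasing and zero at the origin. Hence $t\chi'(t)\le\chi(t)$. For $z\ge0$,
$$\left|\frac{1+(s-1)z}{1+sz}\right|^2=1-\frac{z(2+3z)}{|1+sz|^2}\le1-\frac2r\cdot\frac z{1+rz}.$$
Also $|s-1|\ge r/2$, so (A.3) gives $|1+sz|\,|1+(s-1)z|\ge(1+rz)^2/4$. It follows that
$$|W_s|\le e^{-\chi/r},\qquad|\alpha_s|(\mathcal Z)\le4\chi',\qquad|H(\alpha_s)|\le8(\chi')^2.$$
Thus $\int_0^\infty|W_sH(\alpha_s)|\,dt\le8r\chi'(0)$. Since $\int\chi'(0)\,d\mu\le M+m$, this proves the size bound and justifies Fubini's theorem.

Next, expand $W_sH(\alpha_s)$. Terms that pair a point with itself vanish. For each selected point, its coefficient in $\alpha_s$ and its factor in $W_s$ multiply to $k_y/(1+stk_y)^2$. Every other point contributes $1-tk_y/(1+stk_y)$. Fact 1 gives $\mathbb E[W_sH(\alpha_s)]=e^{-\psi_s}H(\bar\alpha_s)$, so $\mathbb E\widehat G(s)=G(s)$.

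Finally, add a point $x$, and write $k_0=k_y(x)$. The factor $W_s$ changes by at most $tk_0|W_s|$, and its modulus does not increase. The measure $\alpha_s$ gains an atom $w\delta_x$ with $|w|\le k_0$. So $H(\alpha_s)$ changes by $2wH(\delta_x,\alpha_s)$, which has modulus at most $4k_0\chi'$. The integral over $t$ changes by at most
$$k_0\int_0^\infty\big(8t(\chi')^2+4\chi'\big)e^{-\chi/r}dt\le k_0\int_0^\infty(8u+4)e^{-u/r}du\le10r^2k_0.$$
Integrate over $y$, using $\int k(x,y)\,d\mu(y)=1$, and divide by $m$. ∎

**Lemma A.3 (Extrapolation).** *If $L\ge1$, then $|\mathbb ET-G(1/L)|\le\frac\gamma4G(1/L)$. Adding one point to $\Pi$ changes $T$ by at most $n^{\gamma/2}/m$.*

*Proof.* On $\operatorname{Re}s=2$ we have $|Ls-1|\ge L|s|/2$ and $|\sinh(R(Ls-1))|\le e^{2RL}$. Hence
$$\int_{\mathbb R}|\Lambda(2+i\theta)|\,|2+i\theta|^2d\theta\le\frac{24e^{8RL}}{\pi(RL)^3}\int_{\mathbb R}\frac{d\theta}{4+\theta^2}\le\frac{e^{8RL}}{10}.$$
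Since $e^{8RL}=n^{\gamma/2}$, Lemma A.2 gives the second claim. It also lets us take the expectation inside (3.4).

By Lemma A.1, $\Lambda G$ is holomorphic and $O(|s|^{-3})$ on the strip $1/L\le\operatorname{Re}s\le2$. Move the contour to the left edge and substitute $s=(1+i\tau/R)/L$. With $F(\zeta)=G(\zeta/L)$,
$$\mathbb ET=\operatorname{Re}\int_{\mathbb R}\frac3{2\pi}\Big(\frac{\sin\tau}\tau\Big)^4F(1+i\tau/R)\,d\tau.$$
The weight is the Jackson kernel, a probability density with second moment $3/4$.

On the disc of radius $1/2$ around $1+iu$, we have $\operatorname{Re}\zeta\ge1/2$ and $|\zeta|/\operatorname{Re}\zeta\le3+2|u|$. Lemma A.1 and Cauchy's estimate give $|F'(1+iu)|\le16(3+2|u|)F(1)$. Therefore
$$|F(1+i\tau/R)-F(1)|\le\frac{16}R(3|\tau|+\tau^2)F(1).$$
Averaging over $\tau$ bounds the bias by $64F(1)/R=\frac\gamma4G(1/L)$. ∎

*Proof of Theorem 4.1.* **Concentration.** Take $n$ large enough that $L\ge1$. Put $b=n^{\gamma/2}/m$ and $v=n^{1/2+\gamma/4}$. By Lemma A.3, $j\mapsto\mathbb E[T\mid M=j]$ is $b$-Lipschitz, so
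$$|\mathbb E[T\mid M]-\mathbb ET|\le b(|M-m|+\sqrt m).$$
Bernstein's inequality gives $|M-m|\le v$, except with probability $2e^{-v^2/(2n)}$. For large $n$, this event implies $M\le n$.

Replacing one sample changes $T$ by at most $2b$. Given such an $M$, McDiarmid's inequality gives $|T-\mathbb E[T\mid M]|\le2bv$, except with probability $2e^{-2v^2/n}$. For $n\ge n_0(\gamma)$, with probability at least $1-n^{-2}$,
$$|T-\mathbb ET|\le4bv=8n^{-1/2+3\gamma/4}\le\tfrac12n^{-1/2+\gamma}.$$
On this event, Lemmas A.1 and A.3 give
$$(1-\gamma/2)\,G(1/L)-n^{-1/2+\gamma}\le\widehat B\le G(1/L)\le B(p).\tag{A.4}$$

**From exponential to equal weights.** Let $a=\log(8/\gamma)$, so that $c_\gamma n\log n=mL/(2a)$. In $P_{1/L}$, replace each $\xi_j$ by $\min(\xi_j,a)$. Write the result as $Z\bar P$, where $Z$ is its mass.

The variable $Z$ has mean $1-\gamma/8$ and variance at most $2/(mL)$. For large $n$, we have $Z\ge1-\gamma/4$ with probability at least $1-\gamma/4$. This event depends only on the weights. On it, every weight of $\bar P$ is at most $2a/(mL)$, and
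$$P_{1/L}+\eta\ge(1-\gamma/4)(\bar P+\eta).$$
Lemma A.4(a,c) gives $G(1/L)\ge(1-\gamma/4)^2B_{c_\gamma n\log n}(p)$. Substitute this into (A.4). ∎

### A.3 The lower bound

*Proof of Theorem 4.2.* We construct two random distributions whose samples are indistinguishable. One is close to $p$, and the other has few atoms. All $o(1)$ terms depend only on $n$ and $\gamma$.

**Construction.** Put $\beta=\gamma/2$, $\ell=\lceil2\log n\rceil$ and $b=\ell/(4e^2n)$. Take $a,\pi_0,\pi_1$ from Lemma A.5.

For $i\in\{0,1\}$, start with the measure $\pi_i(\{0\})\,p$. For each support point $x>0$ of $\pi_i$, independently add $\mathrm{Poi}(\pi_i(\{x\})/(bx))$ atoms of mass $bx$, located at independent draws from $p$. Call the result $\tilde Q_i$. Its mass $Z_i$ has mean $1$ and variance at most $b$. Set $Q_i=\tilde Q_i/Z_i$, or $Q_i=p$ if $Z_i=0$.

**$Q_0$ is close to $p$.** With probability $1-o(1)$ we have $Z_0\le1+\beta$. Then $Q_0\ge(1+\beta)^{-2}p\ge(1-\gamma)p$, so $Q_0\in U_\gamma(p)$.

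**$Q_1$ has small optimal loss.** The number of atoms of $\tilde Q_1$ is Poisson, with mean at most
$$\frac1{ab}\le\frac{32e^2n\ell}\gamma\le\frac{710\,n\log n}\gamma.$$
With probability $1-o(1)$, there are at most $N=1000\,n\log n/\gamma$ atoms and $Z_1\ge1/2$. Condition on such masses, and let $w_j\le2b$ be the weights of $Q_1$.

By Lemma A.4(c), the conditional mean of $B(Q_1)$ is at most $B_N(p)$. By Lemma A.4(b), moving atom $j$ changes $B(Q_1)$ by at most $w_j$. The Efron–Stein inequality bounds the conditional variance by $\frac12\sum_jw_j^2\le b$. Chebyshev's inequality now gives
$$\Pr\big[B(Q_1)\le B_N(p)+\log n/\sqrt n\big]=1-o(1).\tag{A.5}$$

**The samples are indistinguishable.** First observe a Poisson process with intensity $2n\tilde Q_i$. Put $\theta=2nb$. An atom of mass $bx$ is hit $\mathrm{Poi}(\theta x)$ times.

For $j\ge1$, let $N_j$ count the atoms hit exactly $j$ times. Include in $N_1$ the draws from the component $\pi_i(\{0\})p$. By Poisson thinning, the $N_j$ are independent Poisson variables with means
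$$v_{i,j}=2n\int e^{-\theta x}\frac{(\theta x)^{j-1}}{j!}\,d\pi_i(x).$$
Given these counts, the observation consists, for each $j$, of $N_j$ independent draws from $p$, each repeated $j$ times. This conditional law does not depend on $i$. The total variation between the two observation laws is therefore at most $\sum_j|v_{0,j}-v_{1,j}|$.

Expand the exponential. Moments of order at most $\ell$ cancel, and every other moment differs by at most $1$. Since $2\theta=\ell/e^2$,
$$\sum_{j\ge1}|v_{0,j}-v_{1,j}|\le2n\sum_{r>\ell}\theta^r\sum_{j=1}^{r+1}\frac1{(r-j+1)!\,(j-1)!}=2n\sum_{r>\ell}\frac{(2\theta)^r}{r!}\le2n\sum_{r>\ell}e^{-r}\le\frac2n.$$

The total number of observed points has mean $2n$ and variance at most $2n+4n^2b$. It is therefore at least $n$ with probability $1-o(1)$. Given $\tilde Q_i$ and this number, the points in random order are i.i.d. from $Q_i$. Keeping the first $n$ shows that the laws of $n$ samples from $Q_0$ and from $Q_1$, averaged over the construction, are within $o(1)$ in total variation.

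**Conclusion.** Let $E$ be the event $\underline B\le B_N(p)+\log n/\sqrt n$. Validity and (A.5) give $\Pr[E]\ge1-\delta-o(1)$ when sampling from $Q_1$. When sampling from $Q_0$, it follows that
$$\Pr[E\text{ and }Q_0\in U_\gamma(p)]\ge1-\delta-o(1).$$
For large $n$, some realization $p'\in U_\gamma(p)$ therefore gives $E$ probability at least $1-\delta-\gamma$. ∎

### A.4 Auxiliary Lemmas

**Lemma A.4 (The learning curve).** *The following hold for every task and integer $N\ge1$.*

*(a) $\mathrm{Opt}$ is concave, positively homogeneous and nondecreasing in its argument.*

*(b) $|B(p)-B(p')|\le\mathrm d_{\rm TV}(p,p')$.*

*(c) Let $w$ be a finite probability vector, and let the $X_j$ be i.i.d. from $p$. Then $\mathbb EB(\sum_jw_j\delta_{X_j})$ is at most $B_N(p)$ if $w$ has at most $N$ nonzero entries. It is at least $B_N(p)$ if $\max_jw_j\le1/N$.*

*(d) $B_N(p)$ is nondecreasing in $N$, and $B_N(p)/(N-1)$ is nonincreasing for $N\ge2$.*

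*(e) If $p'\in U_\gamma(p)$ and $N\ge\gamma^{-2}$, then $B_{2N}(p')\ge(1-3\gamma)B_N(p)$.*

*Proof.* (a) $\mathrm{Opt}$ is an infimum of nonnegative linear functionals.

(b) We may restrict $f$ to take values in the closed convex hull of the range of $\phi$. The loss of each point then lies in $[0,1]$.

(c) In the first case, pad $w$ to length $N$ and average over its cyclic shifts, which gives the uniform vector. In the second case, $w$ is a convex combination of uniform vectors on $N$-element sets. Concavity and exchangeability give both claims.

(d) Monotonicity follows from (c). For the second claim, let $S_N=\sum_{j\le N}k_y(X_j)+N\eta(k_y)$ and $e_j=k_y(X_j)\delta_{X_j}$. By (3.2),
$$B_N(p)=\int\mathbb E\,\frac{(N-1)H(e_1,e_2)+2NH(e_1,k_y\eta)+NH(k_y\eta)}{S_N}\,d\mu(y).$$
All terms are nonnegative, $S_N$ is nondecreasing, and $N/(N-1)$ is decreasing.

(e) Among $2N$ samples from $p'$, a number $j\sim\mathrm{Bin}(2N,1-\gamma)$ come from the component $p$. By Chebyshev's inequality, $j\ge2N(1-2\gamma)\ge N$ with probability at least $1-\gamma$. On this event, $\hat p'_{2N}+\eta\ge(1-2\gamma)(\hat p_j+\eta)$. Apply (a) and (d). ∎

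**Lemma A.5 (Moment matching, after [10]).** *Let $\beta\in(0,1]$ and let $\ell\ge1$ be an integer. There are $a\ge\beta/(4\ell^2)$ and finitely supported probability measures $\pi_0,\pi_1$ on $\{0\}\cup[a,1]$ with equal moments up to order $\ell$, such that $\pi_0(\{0\})=1/(1+\beta)$ and $\pi_1(\{0\})=0$.*

*Proof.* Put $u=\operatorname{arsinh}(\sqrt\beta)/\ell$ and $a=\tanh^2u$. On $[0,1]$ we have $\operatorname{arsinh}x\ge0.88x$ and $\tanh x\ge0.76x$. Hence $a\ge\beta/(4\ell^2)$.

Let $C(x)=T_\ell\big(\frac{1+a-2x}{1-a}\big)$, where $T_\ell$ is the Chebyshev polynomial. Let $a=x_0<\dots<x_\ell=1$ be the points with $C(x_j)=(-1)^j$. Lagrange interpolation gives $g(0)=\sum_j\omega_jg(x_j)$ for every polynomial $g$ of degree at most $\ell$. Here $\omega_j=\prod_{i\ne j}x_i/(x_i-x_j)$, which has sign $(-1)^j$. Taking $g=1$ and $g=C$ gives
$$\sum_j\omega_j=1,\qquad\sum_j|\omega_j|=\cosh(2\ell u)=1+2\beta.$$
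So the negative parts $\omega_j^-$ sum to $\beta$, and the positive parts $\omega_j^+$ sum to $1+\beta$. Take
$$\pi_0=\frac{\delta_0+\sum_j\omega_j^-\delta_{x_j}}{1+\beta},\qquad\pi_1=\frac{\sum_j\omega_j^+\delta_{x_j}}{1+\beta}.\qquad∎$$

*Proof of Lemma 5.1.* For the first bound, split $k_y$ according to whether $k_y\le a^2Np(k_y)$. The empirical mean of the small part has standard deviation at most $a\,p(k_y)$, so its expected $L^1$ error is at most $a$. The large part has expected $L^1$ error at most $2\Pr[\imath>\log(a^2N)]$. Total variation is half the $L^1$ distance.

For the second bound, say that $X_j$ *matches* $y$ if $k_y(X_j)>(N/a)\,p(k_y)$. A training sample fails to match its own noisy version with probability $\Pr[\imath\le\log(N/a)]$. By Markov's inequality, it matches an independent observation with probability at most $a/N$.

For denoising, output the target of the first matching sample, or of $X_1$ if there is none. For classification, output $1$ exactly when some sample matches. Each error costs at most $1$, and a union bound gives the claim. ∎
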